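# Curved Point-to-Manifold Units: How Far Latent Inference Mitigates the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative matching unit (GMU) outputs a function of the distance from its input to a manifold with $k$ latent coordinates. Ghosh and Motani analysed GMUs whose manifolds are affine subspaces. We determine what curved manifolds achieve on the target $\cos(\lambda(x_1^2+\dots+x_{\lfloor d/2\rfloor}^2))$, where $\lambda\ge d^{10}$ and the input is uniform on the unit cube. This target is itself one linear GMU of order $\lceil d/2\rceil$. We allow one layer of any width, with activations bounded by $1$, and measure its cost by the sum of the absolute output weights.

Up to fixed powers of $\lambda$, the cost of constant $L^2$ error obeys two laws. If each manifold is covered by $B\ge d$ affine subspaces of dimension $k\ge1$, the cost is $\lambda^{\Theta(d/(k+\log_\lambda B))}$. If each manifold is the image of $[0,1]^k$, $k\le d$, under a generator of any architecture, the cost is $\lambda^{\Theta(\sqrt{d/k})}$, provided that generators and activations have Lipschitz constants at most $\lambda^{\sqrt{d/k}}$. The lower bounds rest on an estimate for oscillatory integrals over intersections of convex cylinders, which remains useful when there are superpolynomially many cylinders. The same estimate gives the corresponding law for one-layer maxout networks, and a classification lower bound for nearest-manifold rules.

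## 1 Introduction

A perceptron evaluates a linear form, and a radial basis function (RBF) unit evaluates the distance to a point. The GMU of Ghosh and Motani [2026] solves an optimization problem. It searches for the latent code $\theta$ whose image $f(\theta)$ best reconstructs the input, and reports a function of the reconstruction error. They proposed this mechanism as a way to mitigate the curse of dimensionality. Their definition allows any generator $f$, but their analysis of efficiency concerns linear ones. How much can the general unit do?

**Curved Manifolds.** For a linear generator the search has a closed form, and the unit is a function of one quadratic polynomial. For a nonlinear generator, the search may compare exponentially many candidates produced by a deep network. The unit then has no small description by linear forms or low-degree polynomials, so the usual lower bounds for shallow networks do not apply to it.

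**What Inference Buys.** We study a concrete emulation problem: reproducing one linear GMU of order $\lceil d/2\rceil$ and frequency $\lambda$ by one layer of units of order $k$. For $\lambda=d^{10}$ and activations bounded by $1$, the necessary sum of absolute output weights is as follows, up to polynomial factors.

| Manifolds | Cost |
|---|---|
| One affine subspace of dimension $k\le d/8-1$ | $d^{\Omega(d)}$ |
| Closed subsets of $B$ such subspaces, with $1\le k\le d$ and $d\le B\le d^{O(k)}$ | $d^{\Theta(d/k)}$ |
| $1$-Lipschitz images of $[0,1]^k$, with $k\le d$ and $1$-Lipschitz activations | $d^{\Theta(\sqrt{d/k})}$ |

Inference therefore changes the exponent of the curse. For both curved classes, however, the cost is polynomial only when $k$ is proportional to $d$.

## 2 Contributions

- **Cancellation on Convex Cells (Section 4):** We bound oscillatory integrals with quadratic phase over intersections of convex cylinders, with explicit dependence on the dimension and on the number of cylinders.
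- **Limits of Inference (Section 4):** For manifolds covered by sufficiently few low-dimensional subspaces, the nearest point and the distance together are almost uncorrelated with the target, whatever computation is applied to them.
- **Two Matching Laws (Section 5):** We prove upper and lower bounds on the cost for both curved classes. They agree up to constant factors in the exponent.
- **Other Pooling Units (Section 5):** One layer of maxout units needs pool size or output weight $\lambda^{\Omega(\sqrt d)}$, and this order is attained. The lower bound also holds for softmax memories.

## 3 Generative Matching Units with Curved Manifolds

Throughout, $d\ge4$, $\lambda\ge d^{10}$, $Q=[-\frac12,\frac12]^d$, and $X$ is uniform on $Q$. The norm $|\cdot|$ is Euclidean, and $C$ denotes an absolute constant. We use GMUs without input-dependent normalization.

**Definition 3.1 (GMU Layer).** A *unit* is a function $x\mapsto\phi(\operatorname{dist}(x,M))$, where $M\subset\mathbb R^d$ is nonempty and closed, and $\phi$ is Borel with values in $[-1,1]$. A *layer* is a finite sum $g=\sum_i a_i\phi_i(\operatorname{dist}(x,M_i))$. Its *weight* is $\sum_i|a_i|$.

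**Definition 3.2 (Target and Cost).** Let $x'$ consist of the first $\lfloor d/2\rfloor$ coordinates of $x$, and put
$$F(x)=\cos(\lambda|x'|^2).$$
The *cost* of a class of units is the infimum of the weights of its layers $g$ with $\|g-F\|_{L^2(Q)}\le\frac12$.

The function $F$ is a linear GMU of order $\lceil d/2\rceil$, and it is $\lambda\sqrt d$-Lipschitz on $Q$. A lower bound on the cost holds at every width. It becomes a width bound once the individual output weights are bounded.

**Definition 3.3 (Covered Units).** A set $M$ is *$(k,B)$-covered* if it is a union of at most $B$ nonempty closed sets, each contained in an affine subspace of dimension at most $k$. A unit with such a manifold and any activation is a *$(k,B)$-covered unit*. Its *effective order* is
$$\kappa=k+1+\log_\lambda B.$$

The pieces may have any shape inside their subspaces. Linear GMUs have $B=1$, and nearest-prototype units have $k=0$. Sparse coding with $k$ out of $s$ atoms has $B\le s^k$.

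ReLU generators are also covered. Suppose the latent set is a compact subset of $\mathbb R^k$ and there are $p$ hidden layers of width $s\le\lambda-1$. Each layer divides every affine piece into at most $(s+1)^k$ pieces, so $\kappa\le(p+2)k$.

**Definition 3.4 (Lipschitz Units).** A *$(k,L)$-Lipschitz unit* has $M=f([0,1]^k)$, where both $f$ and $\phi$ are $L$-Lipschitz. Nothing is assumed about how $f$ is computed.

## 4 What Inference Can Reveal

### 4.1 Oscillatory Integrals over Convex Cells

An *$r$-cylinder* is a convex set in which membership depends only on the values of $r$ affine functions. It need not be closed. For example, a half-space is a $1$-cylinder.

**Theorem 4.1.** *Let $H$ be a Euclidean space of dimension at most $d$. Let $K\subset H$ be an intersection of at most $B$ $r$-cylinders, with diameter at most $1$. Let $0\le j<n$ be integers, and let $\mu>0$. Suppose $q$ is a real polynomial of degree at most two whose quadratic part $q_2$ satisfies $|q_2(v)|\ge\mu|v|^2$ on a subspace $E$ of dimension at least $n+j(r+2)$. Then*
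$$\Big|\int_K e^{iq}\Big|\le\big(4d\,\mu^{-1/2}B^{j/n}\big)^j\operatorname{vol}(K)^{1-j/n}.\tag{1}$$

The proof passes from a body to slices of its boundary $j$ times, gaining $\mu^{-1/2}$ each time. A union bound over boundary pieces would cost $B^j$ and erase the gain. We instead integrate along a longest chord, chosen afresh in every piece. A piece of substantial volume has a long chord, while pieces of small volume contribute little in total. This reduces $B^j$ to $B^{j^2/n}$.

### 4.2 The Record of a Unit

**Definition 4.2 (Pool and Record).** A *pool* of rank $r\ge1$ and size $B$ consists of orthogonal projections $P_1,\dots,P_B$ of rank at most $r$, and convex functions $c_b:\mathbb R^d\to\mathbb R$ with $c_b=c_b\circ P_b$. Its *winner* $b(x)$ is the least index maximizing $c_b(x)$. Its *record* is $(b(x),P_{b(x)}x,|x|)$.

A $(k,B)$-covered set $M=\bigcup_bS_b$ defines a pool of rank $k+1$. Let $P_b$ project onto the linear span of $S_b$, and put
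$$c_b(x)=\max_{y\in S_b}\big(2\langle x,y\rangle-|y|^2\big)=|x|^2-\operatorname{dist}(x,S_b)^2.\tag{2}$$
The record determines $\operatorname{dist}(x,M)$ and the nearest points of the winning piece.

**Theorem 4.3.** *Consider $T$ pools of rank $r$ and size at most $B$, and put $\kappa=r+\log_\lambda B$. Suppose $T\le\max\{1,d/(160\kappa)\}$. If $h$ is any Borel function of the $T$ records with $|h|\le1$, then*
$$\big|\mathbb E[h(X)F(X)]\big|\le\lambda^{\frac12-\frac{d}{3200\kappa}}.\tag{3}$$
*The same bound holds with $\operatorname{sgn}F$ in place of $F$.*

**Corollary 4.4 (Decision Boundaries).** *Let $\kappa=k+1+\log_\lambda B$. Each of the following binary classifiers mispredicts $\operatorname{sgn}F(X)$ with probability at least $\frac12-\frac12\lambda^{1/2-d/(3200\kappa)}$.*

1. *The rule $\arg\max_{i=\pm1}\big(\beta_i-\operatorname{dist}(x,M_i)^2/\sigma^2\big)$, where the two manifolds together have at most $B$ closed pieces, each inside an affine subspace of dimension at most $k$. Ties go to a fixed class.*
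2. *Any Borel function of the outputs of at most $d/(160\kappa)$ units that are $(k,B)$-covered.*

The first rule is the classifier in Proposition 3.4 of Ghosh and Motani [2026]. The corollary places no bound on weights, biases or bandwidths.

## 5 Representational Efficiency of Curved GMUs

### 5.1 Covered Manifolds

**Theorem 5.1.** *Let $k\ge1$, $B\ge d$ and $\kappa=k+1+\log_\lambda B$. The cost $W$ of $(k,B)$-covered units satisfies*
$$\lambda^{\frac{d}{3200\kappa}-1}\le W\le\lambda^{C(1+d/\kappa)}.$$
*The lower bound holds for all $k\ge0$ and $B\ge1$. The upper bound is attained by unions of affine subspaces, with error at most $6d/\lambda$ and width at most $\lambda^{C(1+d/\kappa)}$.*

In particular, ReLU generators of fixed depth, fixed latent dimension and width at most $\lambda-1$ have cost $\lambda^{\Omega(d)}$. The division of the exponent by $k$ requires a search among several pieces, as the next statement shows.

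**Proposition 5.2.** *For $k\le d/8-1$, the cost of $(k,1)$-covered units is at least $\lambda^{d/960-1}$.*

### 5.2 Arbitrary Lipschitz Generators

**Theorem 5.3.** *Let $1\le k\le d$, $u=\sqrt{d/k}$ and $1\le L\le\lambda^u$. The cost $W$ of $(k,L)$-Lipschitz units satisfies*
$$\lambda^{u/16000-1}\le W\le\lambda^{Cu}.$$
*The upper bound is attained with $L=1$, error at most $6d/\lambda$ and width at most $\lambda^{Cu}$.*

The square root comes from balancing two costs. A Lipschitz generator can place $\lambda^{kt}$ points in a cluster of diameter about $\lambda^{-t}$. Amplifying the cluster costs $\lambda^t$, and using that many points costs $\lambda^{\Theta(d/(kt))}$. The theorem says that no other generator improves on the order of this balance.

**Remark 5.4.** Theorem 5.3 has to measure weight rather than width. With unrestricted weights, two $(k,1)$-Lipschitz units approximate $F$ uniformly to any accuracy.

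### 5.3 Maxout Units and Softmax Memories

Let $\ell_1,\dots,\ell_B$ be affine functions. A *maxout unit* is $\phi(\max_b\ell_b(x))$, with $\phi$ Borel and $|\phi|\le1$. Indicators of polytopes with $B$ facets are examples. A *softmax memory* is $\sum_bv_be^{\ell_b(x)}/\sum_be^{\ell_b(x)}$, with $|v_b|\le1$. Layers and costs are defined as before.

**Corollary 5.5.** *Let $B\ge d\lambda$ and $\kappa=1+\log_\lambda B$. The cost of maxout units of pool size $B$ lies between $\lambda^{d/(3200\kappa)-1}$ and $\lambda^{C(1+d/\kappa)}$. The lower bound also holds for softmax memories. Consequently, as $d\to\infty$, the least possible maximum of pool size and weight for a maxout layer of error at most $\frac12$ is $\lambda^{\Theta(\sqrt d)}$.*

## 6 Summary of Related Work

The unit and the emulation question come from Ghosh and Motani [2026]. Their emulation estimates concern linear GMUs and are derived from particular covering constructions. We do not use them.

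Oscillating radial and quadratic targets are standard in depth separation [Eldan and Shamir, 2016; Daniely, 2017]. Venturi et al. [2022] treat nonradial targets, and Bortolotto et al. [2026] treat Gaussian inputs. These lower bounds concern sums of ridge functions, and some of them need no restriction on weights. Safran [2026] proves an $L^2$ hierarchy for deeper ReLU networks, using a construction of exponential geometric scale. Our target has polynomial scale when $\lambda=d^{10}$. We know of no earlier superpolynomial lower bound, for an explicit target of this kind, against arbitrary Lipschitz generators.

Repeated passage to faces is a classical way to compute Fourier transforms of polytopes [Diaz et al., 2016]. Theorem 4.1 adds the adaptive choice of chords and the accounting by volume. Surface-area estimates for intersections of half-spaces [Nazarov, 2003; Klivans et al., 2008] give spectral tails that decay polynomially, which is too slow for our purpose.

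The trade-off in Corollary 5.5 parallels the one for parity and depth-three Boolean circuits [Håstad, 1986], and our upper bounds adapt the familiar block construction for parity. We also use Maurey's sampling argument [Barron, 1993], the realization of power diagrams as sections of Voronoi diagrams [Aurenhammer, 1987], and the descriptions of generators by pieces and nets used by Bora et al. [2017]. Remark 5.4 adapts the difference-of-convex argument of Goodfellow et al. [2013].

## 7 Conclusion and Limitations

For the target studied here, searching over a curved manifold reduces the exponent in the cost of one layer. The exponent has order $d/\kappa$ for covered manifolds and $\sqrt{d/k}$ for Lipschitz generators. In the Lipschitz class, no generator architecture achieves polynomial cost with $k=o(d)$.

**Limitations:** The layer bounds concern total output weight. Whether covered units need comparable width when weights are unrestricted is left open. The laws are for one explicit target and the uniform distribution. We have not optimized the constants or the condition $\lambda\ge d^{10}$, so the results are asymptotic. The constructions use distant manifolds and cancellation between units, and say nothing about training.

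# Appendix: Proofs of Theoretical Results

## A Proofs for Section 4

Volumes are taken in the affine space under discussion. We repeatedly use that a set of diameter at most $\ell$ lies in a cube of side $\ell$. We also use Hölder's inequality in the form
$$\int_\Omega V^{1-\gamma}\le|\Omega|^\gamma\Big(\int_\Omega V\Big)^{1-\gamma}\qquad(V\ge0,\ 0\le\gamma<1).\tag{4}$$

### Proof of Theorem 4.1

We induct on $j$, keeping $n$ fixed. The case $j=0$ is trivial. Let $j\ge1$ and $\operatorname{vol}(K)>0$.

**1. A Long Chord.** Take a longest segment in $\overline K$ whose direction lies in $E$. Let $\ell\le1$ be its length and $v$ its unit direction. Every section of $K$ parallel to $E$ has diameter at most $\ell$, and the projection of $K$ to $E^\perp$ has volume at most $1$. Hence $\operatorname{vol}(K)\le\ell^{\dim E}\le\ell^n$.

Let $\pi$ project onto $v^\perp$. The length of the chord of $\overline K$ above a point of $\pi\overline K$ is a concave function with maximum $\ell$. The region under its graph therefore contains a cone of height $\ell$ over $\pi\overline K$. This gives $\operatorname{vol}(K)\ge\ell\operatorname{vol}(\pi K)/d$, and so
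$$\operatorname{vol}(\pi K)\le d\operatorname{vol}(K)^{1-1/n}.\tag{5}$$

**2. Integration along Chords.** Write $K=\bigcap_lK_l$, where membership in the cylinder $K_l$ depends only on an affine map $A_l$ into $\mathbb R^r$. For $w\in v^\perp$, let $a_l(w)$ and $b_l(w)$ be the infimum and supremum of $\{s:w+sv\in K_l\}$. They equal $+\infty$ and $-\infty$ when this set is empty. Both depend only on $A_lw$.

Put $a=\max_la_l$, $b=\min_lb_l$ and $D=\{a<b\}\subset\pi K$. Above $w\in D$, the chord of $K$ has finite endpoints $a(w)$ and $b(w)$. All other chords have length zero.

Complete the square:
$$q(w+sv)=\alpha(s-s_0(w))^2+q^*(w),$$
where $|\alpha|\ge\mu$ and $s_0$ is affine. Let $\Phi(t)=\int_0^te^{i\alpha s^2}ds$. Integration by parts gives $|\int_1^te^{\pm is^2}ds|\le1$ for $t\ge1$, so $|\Phi|\le2\mu^{-1/2}$. We have
$$\int_Ke^{iq}=\int_De^{iq^*}\Phi(b-s_0)\,dw-\int_De^{iq^*}\Phi(a-s_0)\,dw.\tag{6}$$
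We estimate the first integral. The second is treated by replacing $v$ with $-v$.

**3. Slices of the Same Kind.** Partition $D$ into the sets
$$D_m=\{w:\ a_l<b_m\text{ for all }l,\quad b_m<b_l\text{ for }l<m,\quad b_m\le b_l\text{ for }l>m\}.$$
Let $U_m\subset v^\perp$ be the space of directions along which $A_m$ and $s_0$ are constant. Its codimension in $H$ is at most $r+2$. On a coset $Y\subset v^\perp$ of $U_m$ that meets $D_m$, the function $b_m$ has a finite constant value $\beta$. The factor $\Phi(b-s_0)$ is therefore constant on $D_m\cap Y$.

The sets $\{a_l<\beta\}$ and $\{b_l>\beta\}$ are convex, being projections of intersections of $K_l$ with half-spaces. The set $\{b_l\ge\beta\}=\bigcap_{\beta'<\beta}\{b_l>\beta'\}$ is also convex. Membership in each depends only on $A_lw$. The conditions involving a given index $l$ thus define one $r$-cylinder in $Y$. Hence $D_m\cap Y$ is an intersection of at most $B$ $r$-cylinders, and its diameter is at most $1$.

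On $Y$, the polynomial $q^*=q-\alpha s_0^2$ differs from $q$ by a constant. Also $\dim(E\cap U_m)\ge n+(j-1)(r+2)$. With $\gamma=(j-1)/n$, induction gives
$$\Big|\int_{D_m\cap Y}e^{iq^*}\Big|\le Z\operatorname{vol}(D_m\cap Y)^{1-\gamma},\qquad Z=(4d\mu^{-1/2}B^\gamma)^{j-1}.$$

**4. Summation by Volume.** For each $m$, the cosets meeting $\pi K$ have measure at most $1$ in the orthogonal complement of $U_m$ in $v^\perp$. The pairs $(m,Y)$ thus form a measure space of mass at most $B$. On it, $\operatorname{vol}(D_m\cap Y)$ has integral $\operatorname{vol}(D)$.

By (4) and (5), the modulus of the first integral in (6) is at most
$$2\mu^{-1/2}ZB^\gamma\operatorname{vol}(\pi K)^{1-\gamma}\le2d\mu^{-1/2}ZB^\gamma\operatorname{vol}(K)^{1-j/n}.$$
Here we used $\operatorname{vol}(K)\le1$ and $(1-1/n)(1-\gamma)\ge1-j/n$. Adding the second integral proves (1). ∎

The next lemma removes the activation.

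**Lemma A.1.** *Let $Q$ be partitioned into at most $J$ Borel sets $R_\omega$, each with an associated subspace $U_\omega$ of codimension at most $d/8$. Let $h$ be Borel with $|h|\le1$. Suppose that, for every coset $Y$ of $U_\omega$, the slice $R_\omega\cap Y$ is an intersection of at most $B_0$ $r$-cylinders in $Y$, and that $h$ is a Borel function of $|x|$ on this slice. Let $j\ge10$ be an integer such that*
$$j(r+2)\le d/16,\qquad B_0^j\le\lambda^{d/160},\qquad J\le\lambda^{d/160}.$$
*Then, for every $\nu\ge1$,*
$$\big|\mathbb E[h(X)e^{i\nu\lambda|X'|^2}]\big|\le\nu^{-4}\lambda^{-j/20}.$$

*Proof.* **1. One Slice.** Substitute $x=\sqrt d\,\xi$. The rescaled cube has diameter $1$ and volume $d^{-d/2}$. Fix a rescaled slice $K$, and put
$$I(t)=\int_K\exp\big(i\nu\lambda d|\xi'|^2+it|\xi|^2\big)\,d\xi.$$
The quadratic coefficient is $\nu\lambda d+t$ on the first $\lfloor d/2\rfloor$ coordinates, and $t$ on the rest. On one of these two coordinate subspaces, its modulus is at least
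$$\mu(t)=\max\{|t|,\Lambda\},\qquad\Lambda=\nu\lambda d/2.$$
Let $E$ be the intersection of that subspace with $U_\omega$, and let $n=\lceil d/4\rceil$. The hypotheses imply $d\ge20$, so
$$\dim E-n\ge d/8-5/4\ge d/16\ge j(r+2).$$
Theorem 4.1 gives $|I(t)|\le(4dB_0^{j/n})^j\mu(t)^{-j/2}\operatorname{vol}(K)^{1-j/n}$.

**2. Plancherel's Theorem.** Push the complex measure $e^{i\nu\lambda d|\xi'|^2}d\xi$ on $K$ forward by $\xi\mapsto|\xi|^2$. The result is supported in $[0,1]$ and has Fourier transform $I$. Since $\int\mu(t)^{-j}dt\le4\Lambda^{1-j}$, it has a density $\rho\in L^2$. Therefore
$$\Big|\int_Khe^{i\nu\lambda d|\xi'|^2}\Big|\le\|\rho\|_1\le\|\rho\|_2=\frac{\|I\|_2}{\sqrt{2\pi}}\le(4dB_0^{j/n})^j\Lambda^{(1-j)/2}\operatorname{vol}(K)^{1-j/n}.$$

**3. All Slices.** The slices form a measure space of mass at most $J$. Apply (4) and divide by $d^{-d/2}$. Using $n\ge d/4$ and $\Lambda\ge\nu\lambda$, we bound the expectation by
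$$\big(4d^3B_0^{4j/d}J^{4/d}\big)^j(\nu\lambda)^{(1-j)/2}.$$
Now $4d^3\le\lambda^{0.35}$ and $B_0^{4j/d}J^{4/d}\le\lambda^{0.05}$. Since $j\ge10$, we also have $(1-j)/2\le-0.45j$. The claim follows. ∎

### Proof of Theorem 4.3

Let $j=\lfloor d/(160\kappa)\rfloor$. If $j<10$, the right side of (3) exceeds $1$. Assume $j\ge10$, so that $T\le j$.

Partition $Q$ according to the tuple $\omega$ of winners. There are $J\le B^T\le\lambda^{d/160}$ parts. Let $U_\omega$ be the intersection of the kernels of the winning projections. Its codimension is at most $Tr\le d/8$.

On a coset of $U_\omega$, each winning function $c_b$ is constant. The conditions for winning are then strict or non-strict upper bounds on the other convex functions, and each defines an $r$-cylinder. Including the $d$ slabs that define $Q$, the number of cylinders is at most
$$B_0=TB+d\le\lambda B\le\lambda^\kappa.$$
On a slice, the records vary only through $|x|$. Finally, $j(r+2)\le3j\kappa\le d/16$. Lemma A.1 therefore applies, and $\nu=1$ gives $|\mathbb E[hF]|\le\lambda^{-j/20}$.

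The Fourier series of $\operatorname{sgn}\cos t$ has bounded partial sums and converges away from the jumps. Its coefficient of $\cos\nu t$ has modulus $4/(\pi\nu)$ for odd $\nu$, and vanishes otherwise. Summing the bounds of Lemma A.1 gives $|\mathbb E[h\operatorname{sgn}F]|\le2\lambda^{-j/20}$. Both bounds are at most the right side of (3). ∎

### Proof of Corollary 4.4

For the first rule, add $\sigma^2\beta_i$ to the functions (2) belonging to class $i$. List first the class that wins ties. The prediction is then a function of the winner of one pool. The second rule is a function of at most $d/(160\kappa)$ records. In both cases the error is $\frac12(1-\mathbb E[h\operatorname{sgn}F])$, and Theorem 4.3 applies. ∎

## B Lower Bounds for Section 5

The bound on $\Phi$ gives $|\mathbb Ee^{2i\lambda X_1^2}|\le4/\sqrt{2\lambda}$. By independence of the coordinates, $\mathbb EF^2\ge0.49$. Any $g$ with $\|g-F\|_2\le\frac12$ thus satisfies
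$$\mathbb E[gF]\ge\|F\|_2\big(\|F\|_2-\tfrac12\big)\ge\tfrac18.$$
Consequently,
$$\text{if }|\mathbb E[hF]|\le\delta\text{ for every unit }h,\text{ then the cost is at least }1/(8\delta).\tag{7}$$

**Theorem 5.1.** Apply (7) and Theorem 4.3, with $T=1$ and $r=k+1$.

**Proposition 5.2.** Apply Lemma A.1 with $J=1$, $U=(\operatorname{span}M)^\perp$, $B_0=d$, $r=1$ and $j=\lfloor d/48\rfloor$. If $j\ge10$, it bounds the correlation by $\lambda^{1/2-d/960}$. If $j<10$, this bound is trivial. Now use (7).

**Theorem 5.3.** Replace $[0,1]^k$ by the midpoint grid with
$$\lceil L^2\sqrt k\,\lambda^u\rceil\le\lambda^{4u}$$
points on each axis. This changes the output of the unit by at most $\lambda^{-u}$ everywhere. The new manifold has at most $\lambda^{4ku}$ points, so it defines a pool of rank $1$ with $\kappa\le5ku$. Since $d/(ku)=u$, Theorem 4.3 bounds the correlation of the original unit by
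$$\lambda^{-u}+\lambda^{1/2-u/16000}\le2\lambda^{1/2-u/16000}.$$
Now use (7).

**Corollary 5.5.** A maxout unit is a function of the record of a rank-one pool. A softmax memory equals $\mathbb E_\gamma\, v_{\arg\max_b(\ell_b(x)+\gamma_b)}$, where the $\gamma_b$ are independent standard Gumbel variables. This is the Gumbel-max identity. The memory is thus an average of such functions, and (3) and (7) apply to both kinds of unit. ∎

## C Upper Bounds for Section 5

### C.1 The Target as an Average of Maxima

Fix integers $s\ge1$ and $0\le k_0\le s$. Split the coordinates of $x'$ into $j=\lceil\lfloor d/2\rfloor/s\rceil$ blocks $x^{(b)}$ of size at most $s$.

In the coordinate subspace of block $b$, define $Z_b$ by leaving $k_0$ coordinates free, or all of them if the block is smaller. Restrict each remaining coordinate to the midpoint grid of $[-\frac12,\frac12]$ with $\lfloor\lambda\rfloor$ points. Then $Z_b$ is a union of at most $\lambda^{s-k_0}$ affine subspaces of dimension at most $k_0$. Put
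$$\tau_b(x)=\max_{z\in Z_b}\big(2\langle x,z\rangle-|z|^2\big)=|x^{(b)}|^2-\operatorname{dist}(x^{(b)},Z_b)^2.$$
On $Q$ we have $\tau_b\in[-1,d]$ and $|\sum_b\tau_b-|x'|^2|\le d/\lambda^2$. For $a\in[-2,d+1]^j$, define
$$m_a(x)=\max\{0,\ \tau_1(x)-a_1,\dots,\ \tau_j(x)-a_j\}.$$
On $Q$, this function takes values in $[0,d+2]$.

**Lemma C.1.** *There is a smooth real function $w$, supported in $[-2,d+1]^j$, such that $\int w=0$, $\|w\|_1\le\lambda^{2j+2}$, and*
$$\Big|F(x)-\int w(a)m_a(x)\,da\Big|\le d/\lambda\qquad(x\in Q).$$

*Proof.* Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,d]$, is supported in $[-2,d+1]$, and has $|\chi'|,|\chi''|\le10$. Then $\psi(t)=\chi(t)e^{i\lambda t}$ satisfies $\|\psi'\|_1\le\lambda^2$ and $\|\psi''\|_1\le\lambda^3$. Put
$$G(a)=\operatorname{Re}\prod_{b=1}^j(-\psi'(a_b)),\qquad\partial=\sum_b\partial_{a_b},\qquad w=-\partial G.$$
Both $G$ and $w$ have integral zero, and $\|w\|_1\le j\lambda^{2j+1}\le\lambda^{2j+2}$.

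For fixed $x$, the function $m_a(x)$ is Lipschitz in $a$. Almost everywhere,
$$\partial m_a=\mathbf 1\{a_b>\tau_b\text{ for all }b\}-1.$$
Integration by parts gives
$$\int wm_a\,da=\int_{\{a_b>\tau_b\text{ for all }b\}}G(a)\,da=\operatorname{Re}\prod_b\psi(\tau_b)=\cos\Big(\lambda\sum_b\tau_b\Big).$$
This is within $d/\lambda$ of $F$. ∎

Let $e$ be the last coordinate vector. It is orthogonal to every block.

**Lemma C.2.** *Let $R=\lambda^{2j+3}$ and $0<\eta\le1$. Suppose there are closed sets $M_a$, with $\operatorname{dist}(x,M_a)$ jointly measurable in $(x,a)$, such that on $Q$*
$$\big|\operatorname{dist}(x,M_a)^2-|x-Re|^2+\eta m_a(x)\big|\le4d\eta/R.\tag{8}$$
*Put $W_0=4\lambda^{4j+5}/\eta$. Then some layer using these sets and one $1$-Lipschitz activation has weight at most $W_0$, width at most $\lceil\lambda^2W_0^2\rceil$, and $L^2$ error at most $6d/\lambda$.*

*Proof.* Let $\phi(\rho)$ be $(\rho^2-R^2)/(4R)$, clipped to $[-1,1]$. It is $1$-Lipschitz on $[0,\infty)$. By (8), $|\operatorname{dist}(x,M_a)^2-R^2|\le2R$ on $Q$, so no clipping occurs there.

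Since $\int w=0$, all terms independent of $a$ cancel in
$$\bar g(x)=-\frac{4R}{\eta}\int w(a)\,\phi(\operatorname{dist}(x,M_a))\,da.$$
By (8) and Lemma C.1, $|\bar g-F|\le4d\|w\|_1/R+d/\lambda\le5d/\lambda$.

This integral has total weight at most $W_0$. Replace it by the corresponding signed average of $N=\lceil\lambda^2W_0^2\rceil$ independent samples from the density $|w|/\|w\|_1$. The expected squared $L^2$ change is at most $W_0^2/N\le\lambda^{-2}$. Some sample therefore gives the required layer. ∎

### C.2 Completion of Theorem 5.1 and Corollary 5.5

For Theorem 5.1, take $k_0=k$ and $s=k+\lfloor\log_\lambda(B/d)\rfloor$. Then $s\ge1$ and $\kappa\le s+2.1\le4s$, so $j\le1+2d/\kappa$. Define
$$M_a=\{Re\}\cup\bigcup_b(Z_b+h_be),\qquad h_b=\sqrt{R^2+a_b}.$$
This is a union of at most $1+j\lambda^{s-k}\le B$ affine subspaces of dimension at most $k$. For $z\in Z_b$,
$$|x-z-h_be|^2=|x-Re|^2-\big(2\langle x,z\rangle-|z|^2-a_b\big)-2(h_b-R)x_d.$$
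On $Q$ the last term has modulus at most $(d+1)/R$. Minimizing over $M_a$ gives (8) with $\eta=1$, and Lemma C.2 applies.

For Corollary 5.5, take $k_0=0$ and $s=\lfloor\log_\lambda(B/d)\rfloor\ge1$. Again $\kappa\le4s$. Each $m_a$ is a maximum of at most $B$ affine functions. Use the activation $t/(d+2)$, clipped to $[-1,1]$, and sample the integral in Lemma C.1 as above.

Choosing $B=\lceil\lambda^{\sqrt d}\rceil$ gives the final upper bound. Conversely, if $B\le\lambda^{\sqrt d}$, then $\kappa\le2\sqrt d$. The lower bound of Appendix B, which holds for every $B$, then forces weight at least $\lambda^{\sqrt d/6400-1}$. ∎

### C.3 Completion of Theorem 5.3 and Remark 5.4

**Lemma C.3.** *Let $c(x)=\max_{l\le B}(2\langle x,z_l\rangle-\beta_l)$, where $z_l\perp e$ and $|z_l|,|\beta_l|\le D$, with $D\ge1$. Put $n_1=\lceil B^{1/k}\rceil$ and $\eta=1/(6Dn_1)$, and let $R\ge2\sqrt d+4$. There is a $1$-Lipschitz map $f:[0,1]^k\to\mathbb R^d$ whose image $M$ satisfies, on $Q$,*
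$$\big|\operatorname{dist}(x,M)^2-|x-Re|^2+\eta c(x)\big|\le2\eta D/R.$$

*Proof.* **1. A Small Cluster.** Put
$$y_l=\eta z_l+h_le,\qquad h_l=\sqrt{R^2+\eta\beta_l-\eta^2|z_l|^2}.$$
Since $\eta D\le1$, we have $|h_l-R|\le2\eta D/R$. Also
$$|x-y_l|^2=|x-Re|^2-\eta(2\langle x,z_l\rangle-\beta_l)-2(h_l-R)x_d.$$
The required estimate therefore holds for the finite set $\{y_l\}$.

**2. Connecting the Cluster.** Let $y_*=(R+\eta D)e$, and let $M$ be the union of the segments $[y_l,y_*]$. Each has length at most $3\eta D$. The $e$-component of $y_*-y_l$ is at least $\eta D/2$, and $h_l-x_d\ge R/2$ on $Q$. Hence
$$\langle x-y_l,y_*-y_l\rangle\le-\frac{R\eta D}{4}+\Big(\frac{\sqrt d}{2}+1\Big)\eta D\le0.$$
The point of $[y_l,y_*]$ nearest to $x$ is thus $y_l$. Adding the segments leaves the distance unchanged on $Q$.

**3. The Generator.** Divide $[0,1]^k$ into $n_1^k$ equal cubes, and let $\theta_1,\dots,\theta_B$ be the centres of distinct cubes. Define
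$$f(\theta)=y_*+\sum_l\max\{0,\,1-2n_1|\theta-\theta_l|\}\,(y_l-y_*).$$
The summands are nonzero on disjoint open balls. The image of $f$ is therefore $M$, and its Lipschitz constant is at most $6n_1\eta D=1$. ∎

For Theorem 5.3, take $k_0=0$ and $s=\lceil\sqrt{dk}\rceil$, so that $j\le2u$. Each $m_a$ has the form in Lemma C.3, with $D=2d$ and a common $B\le\lambda^{s+1}$. Since $(s+1)/k\le3u$, we have $1/\eta\le24d\lambda^{3u}$. With $R=\lambda^{2j+3}$, Lemma C.3 gives (8). Lemma C.2 then gives weight and width at most $\lambda^{Cu}$. ∎

For Remark 5.4, the functions $F+\lambda^3|x'|^2$ and $\lambda^3|x'|^2$ are smooth and convex on $Q$, and do not depend on $x_d$. Approximate each uniformly by a maximum of finitely many tangent affine functions. Apply Lemma C.3 to both with common $B$, $D$ and $R$. The difference of the two squared distances, divided by $\eta$, converges uniformly to the difference of the two maxima, up to sign, as $R\to\infty$. For large $R$, the activation of Lemma C.2 expresses this difference as a layer of two units. ∎
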